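# HOW MUCH CAN LOCAL STRUCTURE SAVE IN RACING-BASED ALGORITHM CONFIGURATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far local structure can reduce the number of configurations that an algorithm configuration (AC) method must evaluate when configurations are ranked by their win rates in races. If a proportion $\alpha$ of the configurations is $\epsilon/2$-optimal, existing guarantees use about $N_0=\ln(1/\delta)/\alpha$ of them to find an $\epsilon$-optimal one with probability $1-\delta$. We consider pairwise races, $m\ge2$ continuous parameters, $\epsilon\le1/4$, and observable deterministic runtimes that are smooth and strongly convex on every instance. For fixed $m$, a fixed condition number $\kappa>1$ and $1\le\ln(1/\delta)\le1/\alpha$, we prove that $\Theta(N_0^{1-1/m})$ configurations are necessary and sufficient. If $\kappa$ may be arbitrarily large, no method saves even one configuration over the sample size of random search. For races of $k\ge3$ configurations with tie-free runtimes, we show that a positive proportion of $\epsilon$-optimal configurations is possible exactly when $\epsilon\ge\frac12-2^{1-k}$.

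## 1 INTRODUCTION

AC methods with guarantees usually begin by sampling configurations at random. If a proportion $\alpha$ is near-optimal, then
$$N_{\alpha,\delta}=\lceil \ln\delta/\ln(1-\alpha)\rceil$$
samples contain a near-optimal one with probability at least $1-\delta$. AC-Band (Brandt et al., 2023) races such a sample to select a winner. LoRe-AC-Band (Anonymous, 2027) adds a probabilistic Lipschitz assumption, samples near the incumbent, and reuses observations.

However, the analysis of LoRe-AC-Band benefits from local sampling only after global sampling has produced an $\epsilon/2$-optimal configuration. It leaves open whether local structure can make that first success cheaper. For mean runtime, convexity would remove the dependence on $\alpha$, since gradient descent applies. Win rates behave differently: a race is a vote among instances, and votes can cycle.

In this work, we determine the possible saving for win rates under a very favorable assumption: every instance has a deterministic, smooth, strongly convex runtime with condition number at most $\kappa$. For pairwise races with $m\ge2$ and $\epsilon\le1/4$, we obtain two results.

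- **Convexity saves one dimension.** For fixed $m$ and $\kappa>1$, and $1\le\ln(1/\delta)\le1/\alpha$, the minimax number of evaluated configurations is $\Theta(N_0^{1-1/m})$. The lower bound allows exact gradients and unlimited reuse of observations. The matching algorithm needs only uncapped runtimes.
- **Without a bound on $\kappa$, it saves nothing.** Once $\kappa$ is large enough in terms of the other parameters, $N_{\alpha,\delta}$ configurations are necessary.

For larger races, we find the exact accuracy below which the assumption of a positive proportion of near-optimal configurations fails on every tie-free landscape.

## 2 ALGORITHM CONFIGURATION

**Problem formulation.** Let $\Theta=[-\frac12,\frac12]^m$, with proportions measured by volume. A *landscape* consists of a distribution $\mathcal P$ on a standard Borel space of instances and runtimes $c(i,\theta)>0$ that are measurable in $i$. A random seed, if there is one, is part of the instance. We use the win-rate statistic, whose limit in a finite set $Q\subset\Theta$ is
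$$S_{\theta|Q}=\mathbb P_{i\sim\mathcal P}\big(c(i,\theta)<c(i,\theta')\text{ for all }\theta'\in Q\setminus\{\theta\}\big).$$
As in Anonymous (2027), $\theta$ is **$\epsilon$-optimal** if
$$S_{\theta|Q}\ge \max_{\theta'\in Q}S_{\theta'|Q}-\epsilon\qquad\text{for all }Q\ni\theta\text{ with }2\le|Q|\le k.$$
Except in Section 7 and its proofs, we take $k=2$, $m\ge2$ and $0<\epsilon\le1/4$.

**Definition 1** (Convex landscapes)**.** A landscape belongs to $\mathcal C_\kappa$ if every $c(i,\cdot)$ is twice continuously differentiable with $I\preceq\nabla^2c(i,\theta)\preceq\kappa I$ on $\Theta$.

Scaling the runtimes changes no race, so the lower bound $I$ is a normalization.

**Assumption 2** (Proportion of near-optimal configurations)**.** At least a proportion $\alpha\in(0,1)$ of $\Theta$ is $\epsilon/2$-optimal.

This proportion is called $\tilde\alpha$ in Anonymous (2027). We do not impose their assumption (A3), which transfers optimality from sampled opponents to all opponents. Lemma 3 below does that job on convex landscapes.

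**Feedback and cost.** An algorithm may sample instances and evaluate configurations adaptively. With *runtime feedback*, it observes $c(i,\theta)$ on sampled instances of its choice. With *full feedback*, it knows $\mathcal P$, and evaluating $\theta$ reveals $c(i,\theta)$ and $\nabla c(i,\theta)$ for all $i$. We count distinct evaluated configurations, including the one returned.

Let $N_{\rm run}$ and $N_{\rm full}$ be the smallest worst-case counts with which an algorithm returns an $\epsilon$-optimal configuration with probability at least $1-\delta$ on every landscape in $\mathcal C_\kappa$ satisfying Assumption 2. All parameters are known to the algorithm. Clearly $N_{\rm full}\le N_{\rm run}$. Full feedback can simulate races, capping, and dummy arms built from stored observations, so lower bounds on $N_{\rm full}$ cover all of these.

## 3 RELATED WORK

**AC and bandits.** AC-Band samples at least $N_{\alpha,\delta}$ configurations. The sample size in Theorem 7 of Anonymous (2027) is $\ln\delta/\ln(1-\alpha)$ divided by $\frac12+x(\frac12-2^{-E})<1$, for exploration fraction $x$ and $E$ epochs. Both are of order at least $1/\alpha$. Lower bounds for bandits with many optimal arms (de Heide et al., 2021) concern unstructured arms and do not limit what local structure can achieve. Pushak & Hoos (2018) give empirical evidence of benign AC landscapes, and Hall et al. (2020) prove lower bounds for particular mutation operators.

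**Comparisons and voting.** Optimization from comparisons is efficient when they come from a single convex objective or preference relation (Jamieson et al., 2012; Saha et al., 2022; Scheinberg & Xiong, 2026). A majority of convex preferences need not be of this form. Query bounds for Condorcet winners are known for finitely many arms (Saad et al., 2026) and for single-peaked profiles on lines and trees (Dey, 2017). We know of no earlier tight query bound for approximate majority winners of smooth convex preferences in several dimensions.

**Borrowed ideas.** Lemma 3 is the classical first-order view of spatial voting (Plott, 1967), equivalently the halfspace depth of the gradients (Tukey, 1975). Our algorithm uses exclusion balls in the manner of Piyavskii (1972) and Malherbe & Vayatis (2017), and its analysis packs level bands as in Kleinberg et al. (2008). A similar saving of one dimension occurs for Brouwer fixed points (Chen & Deng, 2008). Section 7 builds on vote splitting between clones (Tideman, 1987) and the squeezing of a middle candidate (Eaton & Lipsey, 1975).

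## 4 LOCAL-EXCLUSION

Our algorithm uses stored observations to rule out neighborhoods of losing configurations. Call $u\ne0$ *feasible* at $\theta$ if $\theta+\lambda u\in\Theta$ for some $\lambda>0$, and define the margin
$$M(\theta,u)=2\,\mathbb P\big(\langle\nabla c(i,\theta),u\rangle<0\big)-1.$$

**Lemma 3** (Local opponents suffice)**.** *On a landscape in $\mathcal C_\kappa$, a configuration $\theta$ is $\epsilon$-optimal if and only if $M(\theta,u)\le\epsilon$ for all feasible $u$.*

The margin can jump as $\theta$ moves, so we work with a quantile instead. Fix instances $i_1,\dots,i_T$, let $q=\lfloor(\frac12+\frac{3\epsilon}8)T\rfloor+1$, and put
$$\rho(\theta)=\max_{\|u\|=1}\Big(q\text{-th largest of }\langle\nabla c(i_t,\theta),u\rangle,\ t=1,\dots,T\Big).\tag{1}$$
Changing each gradient by at most $\beta$ in norm changes (1) by at most $\beta$. In particular, $\rho$ is $\kappa$-Lipschitz. The key property is that $\rho$ has no plateaus, in the following quantitative sense.

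**Lemma 4** (Thin bands)**.** *Let $V=2\sqrt m\,(1+4\kappa)^m$. On a landscape in $\mathcal C_\kappa$, for any instances $i_1,\dots,i_T$, any $a\in\mathbb R$ and any $s>0$,*
$$\operatorname{vol}\{\theta\in\Theta: a\le\rho(\theta)\le a+s\}\le Vs.$$

Both lemmas are proved in Appendix A.

> **Algorithm 1** Local-Exclusion
>
> **Input:** $\alpha,\epsilon,\delta,\kappa$
>
> **Initialization:** $n=\lceil\ln(4/\delta)/\alpha\rceil$, $\beta=\delta/(8Vn)$, and $T=\lceil C_0(m+\ln(4n/\delta))/\epsilon^2\rceil$ for a large absolute constant $C_0$. Independently sample $i_1,\dots,i_T\sim\mathcal P$ and $\theta_1,\dots,\theta_n\sim\mathrm{Unif}(\Theta)$.
>
> **for** $j=1,\dots,n$:
> 1. Skip $\theta_j$ if $\|\theta_j-\theta_l\|<r_l$ for some previously probed $\theta_l$.
> 2. Otherwise *probe* $\theta_j$. On all $T$ instances, run $\theta_j$ and one neighbor in $\Theta$ along each coordinate, at distance $\beta/(\kappa\sqrt m)$.
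> 3. Compute $\hat\rho_j$ from (1), using the finite-difference gradients.
> 4. If $\hat\rho_j\le-\beta$, **return** $\theta_j$. Otherwise store $r_j=(\hat\rho_j-\beta)/\kappa$.
>
> **return** $\theta_1$

## 5 LOCAL SAMPLING WITH CONVEX RUNTIMES

We first show what no sampling rule can achieve. The proofs are in Appendix B.

**Theorem 5** (Necessary number of configurations)**.** *For $m\ge2$ and $\kappa>1$, there is $c_{m,\kappa}>0$ such that, whenever $\epsilon\le1/4$ and $1\le\ln(1/\delta)\le1/\alpha$,*
$$N_{\rm full}\ge c_{m,\kappa}\left(\frac{\ln(1/\delta)}{\alpha}\right)^{1-1/m}.$$

The construction starts from spherical quadratics for which every configuration loses some duel. We divide $\Theta$ into columns of width $h$ and make the preferences nearly symmetric in a few hidden columns. This can be done in a layer of thickness of order $h$ while changing every Hessian by an arbitrarily small constant. There are $h^{-(m-1)}$ hiding places, each holding near-optimal volume of order $h^m$, which explains the exponent.

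With a larger condition number, the layer can fill the whole height of a column.

**Theorem 6** (Exact optimality of global sampling)**.** *For $m\ge2$, $\epsilon\le1/4$ and $\alpha,\delta\in(0,1)$, there is $\kappa_0=\kappa_0(m,\epsilon,\alpha,\delta)$ such that, for all $\kappa\ge\kappa_0$,*
$$N_{\rm full}=\left\lceil\frac{\ln\delta}{\ln(1-\alpha)}\right\rceil.$$

The hard landscapes have uniformly bounded gradients. After scaling, they satisfy the probabilistic Lipschitz condition of Anonymous (2027) with probability one, for any prescribed $L>0$. Hence, for win rates, the global sample size in their Theorem 3 is exactly the number of configurations that any method needs in the worst case under that condition. This remains true if all runtimes are also smooth and strongly convex.

## 6 THEORETICAL GUARANTEES FOR LOCAL-EXCLUSION

Algorithm 1 matches Theorem 5. The proofs are in Appendix C.

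**Theorem 7** (Sufficient number of configurations)**.** *Let $m\ge2$ and $\epsilon\le1/4$. On every landscape in $\mathcal C_\kappa$ satisfying Assumption 2, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal configuration after at most*
$$C_{m,\kappa}\,n^{1-1/m}+\ln(4/\delta)$$
*probes. Each probe runs $m+1$ configurations on the same $T$ instances.*

**Corollary 8** (Minimax rate)**.** *For $m\ge2$, $\kappa>1$, $\epsilon\le1/4$ and $1\le\ln(1/\delta)\le1/\alpha$, both $N_{\rm run}$ and $N_{\rm full}$ are*
$$\Theta\Big(\big(\ln(1/\delta)/\alpha\big)^{1-1/m}\Big),$$
*with constants depending only on $m$ and $\kappa$.*

The condition $\kappa>1$ is necessary. For $\kappa=1$, every runtime is $\|\theta\|^2/2$ plus an affine function. Then $m+1$ evaluations suffice to simulate Algorithm 1, and $N_{\rm run}\le m+2$.

The bounds also locate the total budget. A method using $B$ duels evaluates at most $2B+1$ configurations, while Algorithm 1 uses $(m+1)T$ runs per probe. With all other parameters fixed as in Corollary 8, the optimal number of runs is therefore $\alpha^{-(1-1/m)}$ up to a factor $O(\ln(1/\alpha))$ as $\alpha\to0$. We count neither the duration of runs nor the work of computing (1). The constant $C_{m,\kappa}$ grows rapidly with $m$, so the algorithm serves to identify the rate.

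## 7 RACES WITH MORE THAN TWO CONFIGURATIONS

Call a landscape *tie-free* if $\mathbb P(c(i,\theta)=c(i,\theta'))=0$ for all $\theta\ne\theta'$. The following result, proved in Appendix D, explains our focus on $k=2$.

**Theorem 9** (Attainable accuracy)**.** *Let $k\ge3$, $m\ge1$ and $\epsilon_k=\frac12-2^{1-k}$.*

1. *If $\epsilon<\epsilon_k$, a tie-free landscape has at most countably many $\epsilon$-optimal configurations.*
2. *For every $\alpha<1$, some tie-free landscape with uniformly Lipschitz runtimes has a proportion at least $\alpha$ of $\epsilon_k$-optimal configurations.*
3. *If $\epsilon<1/2$, the $\epsilon$-optimal configurations of any landscape in $\mathcal C_\kappa$ have volume zero.*

For example, take $k=4$, a value used in the experiments of Anonymous (2027). With win rates and deterministic tie-free runtimes on a continuous space, their assumption (A2) cannot hold for any $\epsilon<3/8$.

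## 8 CONCLUSION

For pairwise win rates and a fixed condition number above one, strongly convex runtimes reduce the minimax number of configurations from order $N_0$ to order $N_0^{1-1/m}$. Without a bound on the condition number, there is no reduction. We have not determined the optimal dependence on $m$ and $\kappa$, the optimal dependence of the number of runs on $\epsilon$, or the upper bound when only the winner of each race is observed.

## A PROOFS FOR SECTION 4

**Proof of Lemma 3.** Let $\theta'=\theta+\lambda u\in\Theta$ with $\lambda>0$, and let $Q=\{\theta,\theta'\}$. If $\langle\nabla c(i,\theta),u\rangle\ge0$, strict convexity gives $c(i,\theta')>c(i,\theta)$. Hence
$$S_{\theta'|Q}-S_{\theta|Q}\le M(\theta,u).$$
If the inner product is negative, $\theta'$ wins on $i$ for all small $\lambda$. By dominated convergence, the left side tends to $M(\theta,u)$ as $\lambda\downarrow0$. ∎

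**Proof of Lemma 4.** Let $u$ attain the maximum in (1) at $\theta$. Let $v$ be a unit vector with $\|u-v\|\le1/(2\kappa)$, and suppose $\theta+\lambda v\in\Theta$ with $\lambda>0$. For each instance, the difference $D=\nabla c(i,\theta+\lambda v)-\nabla c(i,\theta)$ satisfies $\langle D,v\rangle\ge\lambda$ and $\|D\|\le\kappa\lambda$. Thus $\langle D,u\rangle\ge\lambda/2$, and
$$\rho(\theta+\lambda v)\ge\rho(\theta)+\lambda/2.\tag{2}$$

Take a $1/(2\kappa)$-net of the unit sphere with at most $(1+4\kappa)^m$ points. For $v$ in the net, let $B_v$ consist of the points of the band that have a maximizing direction within $1/(2\kappa)$ of $v$. These sets are compact and cover the band.

By (2), every line parallel to $v$ meets $B_v$ in a set of diameter at most $2s$. The projection of $\Theta$ onto $v^\perp$ has $(m-1)$-volume $\|v\|_1\le\sqrt m$. Fubini's theorem gives $\operatorname{vol}(B_v)\le2s\sqrt m$. Summing over the net proves the claim. ∎

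## B PROOFS OF THE LOWER BOUNDS

### B.1 The landscapes

Write $\theta=(z,y)$ with $z\in\mathbb R^{m-1}$. Let $\omega=(\omega_z,\omega_y)$ be uniform on the unit sphere of $\mathbb R^m$, with first coordinate $\omega_1$. Choose $\zeta\in(0,1)$ depending only on $m$, and then $R\ge\sqrt m/\zeta$, so that
$$\mathbb P(|\omega_1|\le\zeta)\le\tfrac1{10},\qquad \mathbb P(|\omega_1|\le\sqrt m/R)\le\tfrac{\epsilon}{10}.$$
An instance consists of $\omega$ and an independent type. Given $W>0$, these determine two heights:

| type | probability | $Y$ | $Y'$ |
|---|---|---|---|
| neutral | $1-4\epsilon$ | $R\omega_y$ | $R\omega_y$ |
| low | $8\epsilon/3$ | $0$ | $W\omega_y$ |
| high | $4\epsilon/3$ | $W$ | $W\omega_y$ |

Divide the range of $z$ into $G=\ell^{m-1}$ closed cubes of side $h=1/\ell$, with centers $z_1,\dots,z_G$. A *column* is one such cube times $[-\frac12,\frac12]$. Fix a smooth $a_0:\mathbb R^{m-1}\to[0,1]$ with compact support in $(-\frac12,\frac12)^{m-1}$. For a set $J$ of *marked* columns, put
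$$a_J(z)=\sum_{j\in J}a_0\big((z-z_j)/h\big).$$
For $K\ge1$ and a smooth function $\chi$, define
$$c_J(i,z,y)=A+\frac K2\|z-R\omega_z\|^2+\frac12(y-Y)^2-(Y'-Y)\,a_J(z)\,\chi(y).\tag{3}$$
The constant $A$ makes all runtimes positive and does not depend on $J$. Note that $|Y'-Y|\le2W$.

**Lemma 10.** *(a) No configuration in an unmarked column is $\epsilon$-optimal. (b) If $a_J=1$ near $z$, $\chi'(y)=1$ and $|y|\le\zeta W/2$, then $(z,y)$ is $\epsilon/2$-optimal. Both statements assume that a positive multiple of $c_J$ lies in some $\mathcal C_\kappa$.*

*Proof.* We apply Lemma 3. The margin is the average of the margins conditional on the type.

Suppose the gradient of some type has the form $D(x-\omega)$, for a fixed vector $x$ and a fixed positive diagonal matrix $D$. With $e=Du/\|Du\|$, its inner product with $u$ is negative exactly when $\langle\omega,e\rangle>\langle x,e\rangle$. By symmetry, the absolute value of that type's margin is at most
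$$\mathbb P(|\omega_1|\le\|x\|).\tag{4}$$
Neutral instances always have this form, with $x=\theta/R$. They contribute at most $\epsilon/10$ in absolute value.

(a) The function $a_J$ vanishes near $z$, so the gradient is $(K(z-R\omega_z),\,y-Y)$.

If $y>0$, the direction $u=(0,-1)$ is feasible and improves every low instance. Hence
$$M(\theta,u)\ge\tfrac{8\epsilon}3-\tfrac{4\epsilon}3-\tfrac\epsilon{10}>\epsilon.$$

If $y\le0$, choose $\sigma\in\{-1,1\}$ whose product with the first coordinate of $z$ is at most zero. The direction $u=\big(\frac{\sigma W}{2KR}e_1,\,1\big)$ is feasible, and
$$\langle\nabla c_J,u\rangle\le-\tfrac W2\sigma\omega_1-Y.$$
This is negative for every high instance, and for low instances with probability at least $1/2$. Hence $M(\theta,u)\ge\frac{4\epsilon}3-\frac\epsilon{10}>\epsilon$.

(b) For low and high instances, the gradient is $(K(z-R\omega_z),\,y-W\omega_y)$. This equals $D(x-\omega)$ with $D=\operatorname{diag}(KR,\dots,KR,W)$ and $x=(z/R,\,y/W)$. Since $\|x\|\le\zeta$, (4) gives $M(\theta,u)\le\frac{4\epsilon}{10}+\frac\epsilon{10}=\frac\epsilon2$ for every $u$. ∎

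**Lemma 11.** *Suppose Lemma 10 applies to every $c_J$. Let $J$ be a uniformly random set of $p$ columns, and let $N+p\le G$. An algorithm with full feedback that evaluates at most $N$ configurations fails with probability at least*
$$\big(1-p/(G-N)\big)^N.$$

*Proof.* Fix the algorithm's random bits and sampled instances, whose law does not depend on $J$. Run it on $c_\emptyset$, stopping it if it requests an $(N+1)$-st configuration. The evaluated configurations are covered by $N'\le N$ columns. The set $J$ avoids these columns with probability
$$\prod_{j=0}^{N'-1}\Big(1-\frac p{G-j}\Big)\ge\Big(1-\frac p{G-N}\Big)^N.$$
In that event, $c_J$ and $c_\emptyset$ agree near all evaluated configurations, on every instance. The run on $c_J$ is therefore the same and returns a configuration in an unmarked column. Lemma 10(a) shows that it fails. ∎

### B.2 Proof of Theorem 5

**Curvature.** Take $K=1$, and let $a_0=1$ on a neighborhood of $[-\frac14,\frac14]^{m-1}$. Fix a smooth, compactly supported $\chi_0$ with $\chi_0(y)=y$ on $[-1,1]$. Let $H=H(m)$ bound the operator norm of the Hessian of $a_0(z)\chi_0(y)$. Set
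$$\tau=\frac{\kappa-1}{\kappa+1},\qquad b=\min\Big\{1,\frac\tau{2H}\Big\},\qquad W=bh,\qquad\chi(y)=h\chi_0(y/h).$$
The bumps in $a_J$ have disjoint supports, so the last term of (3) has Hessian norm at most $2WH/h\le\tau$. All eigenvalues of $\nabla^2c_J$ lie in $[1-\tau,1+\tau]$. Thus $c_J/(1-\tau)\in\mathcal C_\kappa$.

**Volume.** By Lemma 10(b), each marked column contains $\epsilon/2$-optimal volume at least
$$(h/2)^{m-1}\zeta bh=c_1h^m,\qquad c_1=2^{1-m}\zeta b<1.$$

**Parameters.** Write $\Lambda=\ln(1/\delta)$ and $N_0=\Lambda/\alpha$, and choose
$$\ell=\big\lfloor (c_1/8)N_0^{1/m}\big\rfloor,\qquad p=\lceil\alpha\ell^m/c_1\rceil.$$
If $\ell<8$, then $N_0$ is bounded in terms of $m$ and $\kappa$, and the claim follows from $N_{\rm full}\ge1$.

Otherwise $G\ge8$ and $p\le\Lambda+1\le2\Lambda$. Since $N_0\le\alpha^{-2}$ and $m\ge2$, we have $\alpha N_0^{1/m}\le1$, so
$$\frac pG\le\frac{\alpha\ell}{c_1}+\frac1G\le\frac14.$$
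Marking any $p$ columns gives a landscape satisfying Assumption 2.

**Failure probability.** Suppose $N<G/8$. Lemma 11 and the inequality $1-x\ge e^{-2x}$ on $[0,\frac12]$ give an average failure probability of at least
$$(1-2p/G)^N\ge e^{-4pN/G}>e^{-p/2}\ge\delta.$$
Some $J$ therefore has failure probability above $\delta$. Hence
$$N_{\rm full}\ge G/8\ge\tfrac18(c_1/16)^{m-1}N_0^{1-1/m}.\qquad∎$$

### B.3 Proof of Theorem 6

By Lemma 3, full feedback reveals whether an evaluated configuration is $\epsilon$-optimal. Uniform sampling gives $N_{\rm full}\le N_{\alpha,\delta}$.

For the converse, we may assume $N=N_{\alpha,\delta}-1\ge1$. Then $(1-\alpha)^N>\delta$, so there is $v\in(\alpha,1)$ with $(1-\alpha/v)^N>\delta$. Let $a_0=1$ on an open cube of volume $v$, and take
$$\chi(y)=y,\qquad W=1/\zeta,\qquad p=\lceil\alpha G/v\rceil.$$
Fix $\ell$ so large that $N+p\le G$ and $(1-p/(G-N))^N>\delta$.

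The Hessian of the last term of (3) is bounded uniformly in $i$, $\theta$, $J$ and $K$, and its $(y,y)$ entry is zero. Thus, for some $B$ independent of $K$,
$$u^\top\nabla^2c_J\,u\ge(K-B)\|u_z\|^2-2B\|u_z\||u_y|+u_y^2\ge(K-B-2B^2)\|u_z\|^2+\tfrac12u_y^2.$$
Take $K=B+2B^2+1$. Then all the landscapes $2c_J$ lie in a single class $\mathcal C_{\kappa_0}$.

The condition $|y|\le\zeta W/2$ holds throughout $\Theta$. By Lemma 10(b), marking $p$ columns gives $\epsilon/2$-optimal volume at least $pv/G\ge\alpha$. Lemma 11 shows that $N$ configurations do not suffice. ∎

## C PROOFS OF THE UPPER BOUNDS

We use the following form of the VC theorem (Anthony & Bartlett, 1999, Chapter 4). There is an absolute constant $C$ such that, for $T\ge C(m+\ln(1/\delta'))/\eta^2$ i.i.d. vectors in $\mathbb R^m$, the empirical and true probabilities of all open halfspaces differ by at most $\eta$, with probability at least $1-\delta'$.

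**Proof of Theorem 7.** Let $h=n^{-1/m}$, so that $\beta\le h/4$. By Taylor's theorem, each finite-difference gradient has error at most $\beta$. Hence $|\hat\rho_j-\rho(\theta_j)|\le\beta$ for every probe. Almost surely, all $\theta_j$ are interior points.

**Good events.** Each of the following fails with probability at most $\delta/4$.

- (E1) Some $\theta_j$ is $\epsilon/2$-optimal.
- (E2) For all $j$ and $u$, the empirical and true probabilities of $\langle\nabla c(i,\theta_j),u\rangle>0$ differ by at most $\epsilon/8$.
- (E3) No $\theta_j$ has $\rho(\theta_j)\in[-2\beta,0]$.
- (E4) At most $2Vnh+\ln(4/\delta)$ indices have $\rho(\theta_j)\in[0,h]$.

For (E1), use $e^{-\alpha n}\le\delta/4$. For (E2), condition on the $\theta_j$ and apply the VC theorem with a union bound over all $n$ of them. For (E3) and (E4), condition on the instances and apply Lemma 4. A union bound shows that (E3) fails with probability at most $2\beta Vn=\delta/4$. The count $X$ in (E4) is binomial with mean at most $Vnh$, so $\mathbb E e^X\le e^{2Vnh}$, and Markov's inequality applies.

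Assume from now on that all four events hold.

**Correctness.** By the choice of $q$, we have $\rho(\theta)\le0$ exactly when, for every $u$, at most a fraction $\frac12+\frac{3\epsilon}8$ of the sampled gradients have positive inner product with $u$. Lemma 3 and (E2) give
$$\theta_j\text{ is }\epsilon/2\text{-optimal}\ \Longrightarrow\ \rho(\theta_j)\le0\ \Longrightarrow\ \theta_j\text{ is }\epsilon\text{-optimal}.$$
A point returned in step 4 has $\rho\le\hat\rho_j+\beta\le0$. A skipped point has
$$\rho(\theta_j)>\rho(\theta_l)-\kappa r_l\ge0.$$
By (E1) and (E3), some $\theta_j$ has $\rho(\theta_j)<-2\beta$. Such a point cannot be skipped and is returned if reached. The algorithm therefore stops in step 4 with an $\epsilon$-optimal configuration.

**Number of probes.** By (E3), only the last probe has $\rho\le0$. Event (E4) bounds the probes with $\rho\in(0,h]$.

For $s\in\{h,2h,4h,\dots\}$, consider the probes with $\rho\in(s,2s]$. They exist only if $s<\kappa\sqrt m$, because $\rho$ is $\kappa$-Lipschitz and takes a nonpositive value. Each has exclusion radius at least $(s-2\beta)/\kappa\ge s/(2\kappa)$. The open balls of radius $s/(4\kappa)$ around these probes are therefore disjoint.

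Within $\Theta$, these balls lie in the band $\{3s/4\le\rho\le9s/4\}$. Each contains an open cube of side $s/(4\kappa\sqrt m)<1/4$ inside $\Theta$, with the probe as a corner. By Lemma 4, the number of such probes is at most
$$\tfrac32V(4\kappa\sqrt m)^m s^{1-m}.$$
Since $m\ge2$, the sum over $s$ is at most $3V(4\kappa\sqrt m)^mh^{1-m}$. Both $h^{1-m}$ and $nh$ equal $n^{1-1/m}$, which proves the bound. ∎

**Proof of Corollary 8.** Stop Algorithm 1 and return $\theta_1$ if it would exceed the bound of Theorem 7. This makes the bound hold in the worst case and preserves the success guarantee. In the stated range, $n\le4N_0$ and $\ln(1/\delta)\le N_0^{1/2}\le N_0^{1-1/m}$. Thus $N_{\rm run}=O(N_0^{1-1/m})$, and Theorem 5 gives the matching lower bound. ∎

## D PROOF OF THEOREM 9

**Part 1.** Equip $\Theta$ with the distance
$$d(\theta,\theta')=\mathbb E\min\{1,|c(i,\theta)-c(i,\theta')|\}.$$
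It is a metric because the landscape is tie-free. It is separable because random variables on a standard Borel probability space are separable under convergence in probability.

Suppose the $\epsilon$-optimal set is uncountable. Its members that are condensation points then form a nonempty set $U$ without isolated points. We claim that, for all $j\ge2$ and $\eta>0$, there are $Q\subset U$ of size $j$ and distinct $a,b\in Q$ with
$$S_{a|Q}>\tfrac12-\eta,\qquad S_{b|Q}<2^{1-j}+\eta.$$
For $j=2$, any pair works, since its two win rates sum to one.

Given $Q,a,b$ for $j$, choose $b_r\in U\setminus Q$ converging to $b$. After passing to a subsequence, $c(i,b_r)\to c(i,b)$ almost surely. Put $Q_r=Q\cup\{b_r\}$. The runtimes within $Q$ are almost surely distinct, so dominated convergence gives
$$S_{a|Q_r}\to S_{a|Q},\qquad S_{b|Q_r}+S_{b_r|Q_r}\to S_{b|Q}.$$
For large $r$, one of $b$ and $b_r$ has win rate below $2^{-j}+\eta$, while that of $a$ stays above $\frac12-\eta$. This proves the claim.

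Take $j=k$. Since $b$ is $\epsilon$-optimal, $\epsilon>\epsilon_k-2\eta$. Letting $\eta\downarrow0$ contradicts $\epsilon<\epsilon_k$.

**Part 2.** Let $F\subset\Theta$ be a product of fat Cantor sets with volume at least $\alpha$. There is a continuous injection $(x_1,x_2,\dots):F\to\{0,1\}^{\mathbb N}$. Each $x_j$ is Lipschitz, because its level sets are disjoint and compact. Choose weights $\lambda_j>0$ with
$$\lambda_{j+1}\le\lambda_j/3,\qquad\sum_j\lambda_j\operatorname{Lip}(x_j)\le1.$$
An instance consists of independent fair bits $s_1,s_2,\dots$ and an independent uniform $(\xi_0,\xi)\in[0,1]\times[0,1]^m$. On $F$, define the 1-Lipschitz function
$$f_s(\theta)=\sum_j\lambda_j|x_j(\theta)-s_j|.$$
Extend it to a 1-Lipschitz function on $\Theta$ by $f_s(\theta)=\min_{\theta'\in F}(f_s(\theta')+\|\theta-\theta'\|)$, and set
$$c(i,\theta)=1+f_s(\theta)+\operatorname{dist}(\theta,F)\big(m+1+\xi_0+\langle\xi,\theta\rangle\big).$$
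These runtimes are uniformly Lipschitz.

Two points of $F$ never tie. If $j$ is their first differing digit, the point with $x_j=s_j$ wins, since $\lambda_j>\sum_{l>j}\lambda_l$. For any other pair and fixed $s$, the runtime difference is a nonconstant affine function of $(\xi_0,\xi)$. The landscape is therefore tie-free.

Fix $\theta\in F$ and at most $k-1$ opponents. For an opponent $\theta'$, let $\pi(\theta')$ be a nearest point of $F$. The last factor in $c$ is at least one, so $c(i,\theta')\ge c(i,\pi(\theta'))$.

If $\pi(\theta')=\theta$, then $\theta$ beats $\theta'$ almost surely. Otherwise, $\theta$ beats $\theta'$ whenever $s_j=x_j(\theta)$ at the first digit where $\theta$ and $\pi(\theta')$ differ. Each opponent thus wins the race with probability at most $1/2$. Moreover, $\theta$ wins whenever a specified set of at most $k-1$ bits agrees with its digits, which has probability at least $2^{1-k}$. Every point of $F$ is therefore $\epsilon_k$-optimal.

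**Part 3.** By strict convexity, the events $\{\nabla c(i,\theta)=0\}$ are disjoint for distinct $\theta$. All but countably many have probability zero.

Take an interior $\theta$ outside this countable set. By Fubini's theorem, some $u$ satisfies $\langle\nabla c(i,\theta),u\rangle\ne0$ almost surely. In the race $\{\theta-\lambda u,\ \theta,\ \theta+\lambda u\}$, the sum of the two outer win rates tends to one as $\lambda\downarrow0$. One of them therefore exceeds the win rate of $\theta$ by at least $\frac12-o(1)$. Hence $\theta$ is not $\epsilon$-optimal for any $\epsilon<1/2$. ∎
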